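# Fair multi-objective multi-armed bandits with dependent objectives: the optimal problem-wise regret guarantee

Claude

*Autonomous unpublished manuscript*

Abstract—**Pareto UCB1 is designed to play all Pareto optimal arms of a multi-objective bandit. Its regret bound charges a dominated arm a term of order $\ln(nD|\mathcal A^*|)/\Delta_i$, whatever the reward distribution. Here $n$ is the number of plays, $D$ the number of objectives, $\mathcal A^*$ the Pareto set and $\Delta_i$ the gap of the arm. We propose an algorithm that provably balances the optimal arms and stays below this bound for every problem and every horizon. Our main result compares it with the best fair policy for the problem at hand, even a policy built for that problem. For means at most $3/4$, positive gaps at least $\Delta$ and large $n$, the ratio of the two regrets is**
$$O\Big(1+\sqrt{\min\{|\mathcal A^*|,\Delta^{-2}\}\,\ln D/\ln n}\Big).$$
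**The objectives may be arbitrarily dependent, and both the number of arms and $\ln D$ may grow as a small power of $n$. We prove that no fair policy guarantees a smaller ratio, up to an absolute constant. For Pareto UCB1, the ratio can be of order $(1+\ln D/\ln n)/\Delta$.**

## I. Introduction

When decisions are judged on several criteria, there are usually several optimal trade-offs, and a learner should not abandon any of them. In a multi-objective multi-armed bandit (MAB), one of $K\ge2$ arms is played at each step. Arm $i$ returns independent reward vectors from an unknown distribution $P_i$ on $[0,1]^D$. Different arms are independent, but the objectives of one arm need not be.

Drugan and Nowé [11] extended UCB1 [3] to this setting. Their main theorem bounds the expected Pareto regret of Pareto UCB1 by
$$\sum_{i\notin\mathcal A^*}\frac{8\ln\big(n\sqrt[4]{D|\mathcal A^*|}\big)}{\Delta_i}+\Big(1+\frac{\pi^2}{3}\Big)\sum_{i\notin\mathcal A^*}\Delta_i .\tag{1}$$
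Variants are analysed in [10], and Bayesian guarantees are given in [12]. If fairness is dropped, it is enough to optimize one objective [24]. Guan and Xu [13] obtain in this way a bound governed by the easiest objective, by committing to a single arm. Closest to our goal, Xu [23] proves logarithmic regret together with balanced sampling. That result assumes a separation margin and a parameter chosen large enough for this margin.

In this paper, we ask how close one fair policy can come to the best fair policy on *every* problem. The classical approach of Lai and Robbins [16] and Burnetas and Katehakis [6] fixes the problem and lets $n$ grow. It therefore cannot see the terms $\ln D$ and $\ln|\mathcal A^*|$ in (1). We determine the answer up to absolute constants, uniformly over a wide range of $D$ and $|\mathcal A^*|$.

Section II recalls the Pareto order and introduces a score that measures how clearly a distribution is dominated. Section III defines regret, fairness and the problem-wise benchmark. Section IV presents the algorithm, a finite-time improvement of (1), and the main guarantee. Section V gives the lower bounds and shows that the guarantee is optimal. Section VI concludes, and the Appendix contains the proofs.

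## II. Order relationships for reward vectors and distributions

### A. The Pareto partial order

Let $\mu_i=(\mu_i^1,\dots,\mu_i^D)$ be the mean of $P_i$. A vector *dominates* another if it is at least as large in all objectives and larger in one. The set of non-dominated arms is $\mathcal A^*$, and $\mathcal O^*=(\mu_h)_{h\in\mathcal A^*}$. The gap of [11] is
$$\Delta_i=\max_h\min_j\,(\mu_h^j-\mu_i^j)\ge0 .$$
If $\Delta_i>0$, we fix an arm $h(i)\in\mathcal A^*$ that attains the maximum. We write $\bar X_{i,s}$ and $\hat P_{i,s}$ for the average and the empirical distribution of the first $s$ rewards of arm $i$.

### B. A dominance score

Let $Y=(y_h)$ be a finite family of vectors in $[0,1]^D$. A vector that is not dominated by any of them must match each $y_h$ in some objective $j_h$. We call $J=(j_h)$ a *selection*. For a distribution $R$ on $[0,1]^D$, define
$$G_J(R,Y)=\max_{\omega\ge0,\ \sum_h\omega_h\le1/2}\ \mathbb E_{X\sim R}\ln\Big(1+\sum_h\omega_h\,(y_h^{j_h}-X^{j_h})\Big),\qquad G(R,Y)=\min_JG_J(R,Y).$$
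Thus each selection is challenged by its own linear scalarization. The logarithmic form is a restricted version of the dual formula of Honda and Takemura [14]; see also [2].

The argument of the logarithm lies in $[1/2,3/2]$, where the logarithm is increasing and 2-Lipschitz. Together with $\ln(1+x)\le x$, this gives two properties.

- **(G1)** $0\le G(R,Y)\le\frac12\max_h\min_j\,(y_h^j-\mathbb E_RX^j)_+$, and $G=0$ if $Y$ is empty.
- **(G2)** Adding vectors to $Y$ or raising their coordinates does not decrease $G$. Lowering coordinates by at most $x$ decreases $G$ by at most $x$.

## III. Performance of fair multi-objective MAB algorithms

### A. Regret and unfairness

Let $T_i(n)$ be the number of plays of arm $i$ among the first $n$. The expected Pareto regret is $R_n=\sum_i\Delta_i\,\mathbb ET_i(n)$. Following [11], the *unfairness* $\phi$ is the variance of the counts $T_a(n)$, $a\in\mathcal A^*$. We take this variance around the average of those counts.

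### B. A problem-wise benchmark

Fix $K$, $D$ and $n$. We call a policy *fair* if, on every $K$-armed $D$-objective problem,
$$\mathbb P\{T_a(n)<\sqrt n\}\le1/n\qquad\text{for all }a\in\mathcal A^*.$$
This only asks that no optimal arm is abandoned. A weak requirement admits more competitors, and so makes our results stronger.

For a given problem, let $R_n^*$ be the infimum of $R_n$ over all fair policies. A competitor may be built with full knowledge of this problem, provided it remains fair on the others.

*Example 1:* Two arms return the constant vectors $\frac12\mathbf 1$ and $(\frac12-\Delta)\mathbf 1$. Let $n$ be large and $\ln D\le\sqrt n$.

Consider the policy that plays the first arm $\lceil\sqrt n\rceil$ times and the second $\lceil3\ln n/\Delta\rceil$ times. It continues with the first arm if all rewards had the values above, and with the second otherwise. On any problem where the second arm is optimal, one arm departs from its value with probability at least $\Delta/3$. This goes unnoticed with probability at most $1/n$. Hence the policy is fair and $R_n^*\le3\ln n+1$.

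Suppose Pareto UCB1 plays the first arm more than $n/2$ times. At the last such play, the confidence term of that arm is at most $\Delta$, so the term of the second arm is at most $2\Delta$. The second arm has then been played at least $\ln(n\sqrt[4]D/2)/(2\Delta^2)$ times. In the other case it is played at least $n/2$ times. The ratio $R_n/R_n^*$ of Pareto UCB1 is therefore at least of order $(1+\ln D/\ln n)/\Delta$. □

## IV. The screened Pareto UCB algorithm

At time $t$, that is after $t$ plays, let $T_i$ be the current count of arm $i$. Put
$$c_{t,s}=\frac{\sqrt{3.5\,(s+1)\ln t}}{s},\qquad r_0=\lceil\ln^3(eD)\rceil .$$
Consider an arm $i$ with $s=T_i$. Its *rivals* are the arms $h\ne i$ with $T_h\ge s$. A rival has the lower confidence vector $y_h$ with $y_h^j=(\bar X^j_{h,T_h}-c_{t,T_h})_+$, and $Y$ is the family of these vectors. Arm $i$ is *screened out* at time $t$ if one of the following holds.

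- **(S1)** Some rival has $\bar X^j_{h,s}>\bar X^j_{i,s}+c_{t,s}$ for all $j$.
- **(S2)** Some rival has $y_h^j>\bar X^j_{i,s}+c_{t,s}$ for all $j$.
- **(S3)** $s\,G(\hat P_{i,s},Y)>7\ln t+2\sqrt{s\ln K}$.

The first two rules are pairwise comparisons of the kind used in [4]. The third pools the evidence of all rivals and adapts to the reward distribution.

**Algorithm 1: Screened Pareto UCB**

1. Play each arm once.
2. Find the set $\mathcal A'$ of arms that are not screened out at the current time.
3. If some arms of $\mathcal A'$ have fewer than $r_0$ plays, play the one among them with the largest *index* $\bar X^1_{i,T_i}+c_{t,T_i}$.
4. Otherwise, play a least played arm of $\mathcal A'$.
5. Update the counts and samples, and return to step 2.

The set $\mathcal A'$ is never empty. Among the most played arms, the one with the largest average in objective 1 passes (S1) and (S2), and by (G1) it also passes (S3). The purpose of step 3 is to estimate a dominating arm accurately before many plays are spent on the arms below it. The algorithm does not need $n$, $|\mathcal A^*|$ or the gaps.

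For $\Delta_i>0$ and $h=h(i)$, define
$$Z_s=\sqrt s\,\max_j\big[(\bar X^j_{i,s}-\mu_i^j)-(\bar X^j_{h,s}-\mu_h^j)\big],\qquad w_i=\sup_s\mathbb EZ_s\ge0 .$$

**Theorem 1:** Run Algorithm 1 on arbitrary reward distributions with support in $[0,1]^D$. Let $b_i=\min\{\sqrt{\ln(2eD)},\,w_i+2\}$. For every $n\ge K$,
$$R_n\le\sum_{i:\Delta_i>0}\Big[\frac{(\sqrt{3.5\ln n}+b_i)^2}{\Delta_i}+3\Delta_i\Big].\tag{2}$$
If $n>Kr_0$, then every $a\in\mathcal A^*$ satisfies $\mathbb P\{T_a(n)<\max_hT_h(n)-1\}\le K^4/n^3$, and $\mathbb E\phi\le\frac14+K^4/n$.

The numerator in (2) is at most $7\ln n+2\ln D+2\ln(2e)$, which is below $8\ln n+2\ln D$ for $n\ge30$. For $n<30$ we have $T_i(n)\le n\le8\ln n+4$. So the regret never exceeds (1).

The size of the Pareto set has disappeared from the bound, and $D$ may disappear too. For instance, if the objectives of each arm are monotone functions of one scalar variable, the Dvoretzky–Kiefer–Wolfowitz inequality bounds $w_i$ by an absolute constant.

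For the main result, let $0<\Delta\le1/2$ and assume
$$K\le n^{\Delta^2/4},\qquad\ln(eD)\le n^{\Delta^2/4}.\tag{3}$$
Define
$$\rho=1+\sqrt{\frac{\min\{|\mathcal A^*|,\Delta^{-2}\}\,\ln D}{\ln n}} .$$

**Theorem 2:** There are an absolute constant $C$ and a threshold $n_0(\Delta)$, depending only on $\Delta$, with the following property. If $n\ge n_0(\Delta)$ and (3) holds, then Algorithm 1 is fair. Moreover, on every problem with all means at most $3/4$, every arm $i$ with $\Delta_i\ge\Delta$ and every fair policy $\pi$ satisfy
$$\mathbb E\,T_i(n)\le C\rho\;\mathbb E^{\pi}T_i(n),$$
where the left side refers to Algorithm 1. In particular, $R_n\le C\rho R_n^*$ if all positive gaps are at least $\Delta$.

Within these hypotheses, the algorithm is optimal up to an absolute constant on every problem with $|\mathcal A^*|\ln D\le\ln n$. In Example 1, its ratio is $O(1+\sqrt{\ln D/\ln n})$. Compared with Pareto UCB1, the factor $1/\Delta$ is gone and the dependence on $\ln D$ is reduced to a square root.

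## V. Lower bounds for fair policies

### A. The number of plays that fairness requires

Theorem 2 rests on a lower bound that is valid for each problem separately.

**Proposition 1:** Consider a problem with all means at most $3/4$, an arm $i$ with $\Delta_i>0$, and $\ell=|\mathcal A^*|$. Suppose a fair policy has $\mathbb P\{T_i(n)\le M\}\ge1/2$ for an integer $1\le M<\sqrt n$. Then, for every integer $N\ge2M$,
$$\tfrac12\ln n\le\ln2+8M\,\mathbb E\,G(\hat P_{i,N},\mathcal O^*)+C_1\min\{E_1,E_2,E_3\},$$
where $C_1$ is an absolute constant and
$$E_1=M\sqrt{\frac{\ln(2D)}N},\qquad E_2=\frac{M^2}N,\qquad E_3=\frac{M^2\ell\ln D}{N^2}+M\sqrt{\frac{\ln(2\ell)}N}.$$

In words, if any fair policy can stop playing the arm after $M$ rewards, then our score is large after $N$ rewards.

The term $E_1$ comes from the classical change of measure to one alternative distribution [6], [16]. The other two use mixtures of alternatives. For $E_2$ we compare sampling with and without replacement, as in [8]. For $E_3$ we condition on the minimizing selection and remove the resulting correlations by the conditioning technique of Montanari [17] and Raghavendra and Tan [19]. The square $(M/N)^2$ in $E_3$ is the source of the square root in $\rho$.

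### B. The factor $\rho$ cannot be improved

**Theorem 3:** There is an absolute constant $c>0$ with the following property. Let $\Delta\le c$, let $n$ be large enough in terms of $\Delta$, and let $K\ge2$ and $D$ satisfy (3). For every fair policy, there is a problem with all means at most $3/4$, with $K-1$ optimal arms and one arm of gap at least $\Delta$, on which
$$R_n\ge c\,\rho\,R_n^* .$$

The construction uses the fact that recognizing one known distribution can be much cheaper than testing a property of an unknown one. This contrast is familiar in distribution testing [9], [21]. Our ingredients are superposition codes [15], soft covering [22], and a chi-square statistic of the type used in [1].

### C. Discussion

Theorems 2 and 3 identify $\Theta(\rho)$ as the best problem-wise guarantee. In particular, when $\rho$ is large, no single fair policy is near-optimal on all problems.

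These results have limits. They concern fair policies, and a policy that commits to one arm can have smaller regret. Unlike Theorem 1, they need a horizon that is large in terms of $\Delta$, and we have not optimized their constants. The value $3/4$ can be replaced by any constant below one in Theorem 2, at the cost of a larger $C$. Finally, a direct evaluation of (S3) solves up to $D^{K-1}$ concave programs, so the guarantee is statistical and not computational.

## VI. Conclusion

We gave a fair algorithm whose regret is always below the bound for Pareto UCB1, and whose expected unfairness stays bounded as $n$ grows. Under the conditions of Theorem 2, it is within a factor $O(\rho)$ of the best fair policy on each problem, with no assumption on the dependence between objectives. A matching lower bound shows that the dependence of $\rho$ on the horizon, the number of objectives, the Pareto set and the gap is the right one.

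## Appendix

Throughout, $L=\ln n$. After initialization, an arm with count $s$ at time $t$ satisfies $t\ge s+K-1\ge s+1$.

### A. Proof of Theorem 1

**Lemma 1:** Let $a\in\mathcal A^*$ and $u\ge K$. Let $\mathcal E_a(u)$ be the event that, at some time $t\ge u$, arm $a$ is screened out or has index below $\mu_a^1$. Then $\mathbb P\,\mathcal E_a(u)\le K/u^3$.

*Proof:* For each $h\ne a$, fix $j_h$ with $\mu_a^{j_h}\ge\mu_h^{j_h}$.

We use the mixture bound of Robbins [20]. Let $S_s$ be a sum of $s$ i.i.d. variables with $\mathbb Ee^{\lambda S_1}\le e^{v\lambda^2/4}$ for all $\lambda$. Averaging $e^{\lambda S_s-sv\lambda^2/4}$ over $\lambda\sim\mathcal N(0,2/v)$ gives the supermartingale $(s+1)^{-1/2}e^{S_s^2/(v(s+1))}$. By Ville's inequality,
$$\mathbb P\big\{\exists s:\ S_s^2\ge v(s+1)\big(x+\tfrac12\ln(s+1)\big)\big\}\le e^{-x}.$$

First take $v=1$ and $x=3\ln u$, applied to the centred differences between arms $h$ and $a$ in objective $j_h$. It follows that (S1) screens out $a$ at some $t\ge u$ with probability at most $(K-1)u^{-3}$.

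Next take $v=1/2$ and $x=6.5\ln u$. Apply the bound to arms $a$ and $h$ in objective $j_h$, and to arm $a$ in objective 1. Except with probability $2Ku^{-6.5}$, all these averages are within their radius of their means at all $t\ge u$. Then (S2) does not apply to $a$, its index is at least $\mu_a^1$, and $y_h^{j_h}\le\mu_a^{j_h}$.

For (S3), let $X_1,X_2,\dots$ be the rewards of $a$, and put
$$F_s(\omega)=\sum_{q\le s}\ln\Big(1+\sum_{h\ne a}\omega_h(\mu_a^{j_h}-X_q^{j_h})\Big).$$
Then $\mathbb Ee^{F_s(\omega)}=1$. The admissible $\omega$ form a simplex with $K$ vertices. Let $k=\lceil\sqrt{s/\ln K}\rceil$, and consider the at most $K^k$ averages of $k$ vertices. By Markov's inequality and a union bound, except with probability $u^{-4}$, all $s$ and all these averages satisfy
$$F_s\le4\ln u+\ln(s(s+1))+k\ln K .$$

We pass to general $\omega$ by Maurey's sampling argument [18]. Let $\hat\omega$ be the average of $k$ independent vertices with mean $\omega$. The argument of each logarithm has variance at most $1/(4k)$, and $\ln''\ge-4$ on $[1/2,3/2]$. Hence $F_s(\omega)\le\mathbb E_{\hat\omega}F_s(\hat\omega)+s/(2k)$. Since $u$, $K$ and $s+1$ are at most $t$, we get $\max_\omega F_s(\omega)\le7\ln t+2\sqrt{s\ln K}$. As $y_h^{j_h}\le\mu_a^{j_h}$, rule (S3) does not apply to $a$.

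The total probability is at most $(K-1)u^{-3}+2Ku^{-6.5}+u^{-4}\le Ku^{-3}$. ■

*Fairness.* Let $n>Kr_0$ and $T_{\max}=\max_hT_h(n)\ge n/K$. A most played arm received its last play when its count was $T_{\max}-1\ge r_0$, hence through step 4. This happened at a time $t\ge u=\max\{K,n/K\}$. Outside $\mathcal E_a(u)$, arm $a$ was then in $\mathcal A'$, so $T_a(n)\ge T_{\max}-1$. Lemma 1 gives the stated probability.

Moreover, $\phi$ is at most the average of $(T_a(n)-T_{\max}+\frac12)^2$ over $\mathcal A^*$. Each term is at most $n^2$, and equals $\frac14$ outside $\mathcal E_a(u)$. This proves the bound on $\mathbb E\phi$.

*Regret.* Let $h=h(i)$ and $s\ge1$. If $T_i(n)>s$, then arm $i$ was played with count $s$ at some time $t<n$. Outside $\mathcal E_h(s+K-1)$, there are two cases.

- If $T_h\ge s$, then (S1) did not apply, so $Z_s\ge\sqrt s(\Delta_i-c_{n,s})$.
- If $T_h<s$, then step 3 preferred $i$ to $h$, so $\bar X^1_{i,s}-\mu_i^1\ge\Delta_i-c_{n,s}$.

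Put $z=\sqrt s(\Delta_i-c_{n,s})_+$. Since $s^2\ge(s-1)(s+1)$, we have $z\ge\sqrt{s-1}\,\Delta_i-\sqrt{3.5L}$. Hoeffding's inequality and the bounded differences inequality [5] give
$$\mathbb P\{T_i(n)>s\}\le\frac K{(s+K-1)^3}+\min\big\{1,\ 2De^{-z^2},\ 2e^{-(z-w_i)_+^2}\big\}.\tag{4}$$
The first terms sum to at most $1/2$.

Let $\xi$ be a standard exponential variable. The minimum in (4) is at most $\mathbb P\{\zeta\ge z\}$, both for $\zeta=\sqrt{\ln(2D)+\xi}$ and for $\zeta=w_i+\sqrt{\ln2+\xi}$. One of these has $\mathbb E\zeta^2\le b_i^2$. Also, $\zeta\ge z$ implies $s-1\le(\sqrt{3.5L}+\zeta)^2/\Delta_i^2$. Summing over $s$ yields
$$\mathbb ET_i(n)\le\frac52+\frac{(\sqrt{3.5L}+b_i)^2}{\Delta_i^2}.\qquad\square$$

We record one more consequence of (4). Let $n\ge3$, $\Delta_i\ge\Delta$ and $N_0=\lceil20(L+\ln D)/\Delta^2\rceil$. For $s\ge N_0$ we have $z^2\ge6(L+\ln D)$. Summing (4) over $N_0\le s<n$ gives
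$$\mathbb E\,(T_i(n)-N_0)_+\le1.\tag{5}$$

### B. Proof of Proposition 1

Write $P=P_i$ and $\hat P_N=\hat P_{i,N}$, and omit $\mathcal O^*$ from $G$ and $G_J$.

*Step 1: alternatives.* Fix a distribution $R$ and a selection $J$. Let $W_0=1$, and $W_h=(1-X^{j_h})/(1-\mu_h^{j_h})$ for $h\in\mathcal A^*$. Let the probability vector $p$ maximize $\mathbb E_R\ln(p\cdot W)$. The Kuhn–Tucker conditions for log-optimal portfolios [7, Theorem 16.2.1] state that $\mathbb E_R[W_h/(p\cdot W)]\le1$ for all $h$, including $h=0$.

Let $Q$ consist of the measure with density $1/(p\cdot W)$ with respect to $R$, plus the missing mass placed at $\mathbf 1$. Then
$$\mathbb E_QX^{j_h}\ge\mu_h^{j_h}\quad(h\in\mathcal A^*),\qquad \mathrm{KL}(R\|Q)\le\mathbb E_R\ln(p\cdot W).$$
Now $p\cdot W=1+\sum_h\omega_h(\mu_h^{j_h}-X^{j_h})$, where the weights $\omega_h=p_h/(1-\mu_h^{j_h})$ have sum at most 4. So $\omega/8$ is admissible, and concavity gives $\mathrm{KL}(R\|Q)\le8G_J(R)$.

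Mixing in a little more mass at $\mathbf 1$ makes the inequalities on the means strict, at an arbitrarily small cost in divergence. If $P$ is replaced by this $Q$, arm $i$ becomes optimal, because every other arm is weakly dominated by an arm of $\mathcal A^*$.

*Step 2: change of measure.* Let $\psi(x_1,\dots,x_M)$ be the probability that $T_i(n)\le M$, given the first $M$ rewards of arm $i$. This function does not depend on the distribution of that arm. We have $\mathbb E_{P^M}\psi\ge\frac12$, and fairness gives $\mathbb E_{Q^M}\psi\le1/n$. By the data processing inequality, every distribution $\Lambda$ on $M$-tuples satisfies
$$L\,\mathbb E_\Lambda\psi\le\ln2+\mathrm{KL}(\Lambda\|Q^M).\tag{6}$$
If all marginals of $\Lambda$ equal $R$, then $\mathrm{KL}(\Lambda\|Q^M)=\mathrm{KL}(\Lambda\|R^M)+M\,\mathrm{KL}(R\|Q)$.

Suppose $P^M$ is the average of random distributions $\Lambda$, each with equal marginals $R$. Applying (6) and Step 1 to each of them and averaging, we obtain
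$$L/2\le\ln2+\mathbb E\,\mathrm{KL}(\Lambda\|R^M)+8M\,\mathbb E\,G(R).\tag{7}$$

*Step 3: uniform convergence.* Consider the functions $x\mapsto\ln(1+\beta-\omega\cdot x)$, where $0\le\beta\le\frac12$ and $\omega\ge0$ has sum at most $\frac12$ and is supported on a fixed set of $k$ objectives. They are 2-Lipschitz transforms of convex combinations of the $2k+2$ functions $\pm1,\pm x^j$. By symmetrization, contraction and the finite maximal inequality [5], the expected largest deviation between their means and their averages over $s$ i.i.d. points is
$$O\big(\sqrt{\ln(2k)/s}\big).\tag{8}$$

*Step 4: the terms $E_1$ and $E_2$.* Take $\Lambda=P^M$ in (7). By (8), $G(P)\le\mathbb EG(\hat P_N)+O(\sqrt{\ln(2D)/N})$. This gives $E_1$.

Next draw $X_1,\dots,X_N$ from $P$, and let $\Lambda$ be the distribution of $M$ draws from this list without replacement. Then $R=\hat P_N$, and
$$\mathrm{KL}(\Lambda\|R^M)\le-\sum_{k<M}\ln(1-k/N)\le M^2/N.$$
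This gives $E_2$.

*Step 5: the term $E_3$.* Let $J$ be the first selection, in a fixed order, with $G_J(\hat P_N)=G(\hat P_N)$. It is a symmetric function of the sample and takes at most $D^\ell$ values. Put $U_k=(J,X_1,\dots,X_k)$, and let $a_k=I(X_{k+1};U_k)$ be the mutual information.

By symmetry, $a_k$ is nondecreasing. By independence of the rewards and the chain rule,
$$\sum_{k<N}a_k=I(J;X_1,\dots,X_N)\le\ell\ln D.$$
Hence $a_k\le2\ell\ln D/N$ for $k\le N/2$. The interval $[0,N/2]$ contains $\lfloor N/(2M)\rfloor\ge N/(4M)$ consecutive steps of length $M$. So some $k\le N/2-M$ has
$$a_{k+M}-a_k\le8M\ell\ln D/N^2 .$$

Let $\Lambda$ be the conditional distribution of $(X_{k+1},\dots,X_{k+M})$ given $U_k$. Its marginals equal a common $R$, and its average is $P^M$. By the chain rule and symmetry,
$$\mathbb E\,\mathrm{KL}(\Lambda\|R^M)=\sum_{q<M}(a_{k+q}-a_k)\le8M^2\ell\ln D/N^2 .$$

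It remains to bound $\mathbb EG(R)$. Let $\tilde P$ be the empirical distribution of $X_{k+1},\dots,X_N$. Then $R=\mathbb E[\tilde P\mid U_k]$. The function $G_J$ is convex and $J$ is part of $U_k$, so $\mathbb EG(R)\le\mathbb EG_J(\tilde P)$.

Given the unordered sample, $J$ is fixed and $\tilde P$ comes from $N-k\ge N/2$ draws without replacement. Drawing with replacement can only increase the expectation of a convex function of the empirical distribution. To see this, complete the distinct indices drawn to a uniformly random set of size $N-k$, condition on this set, and apply Jensen's inequality. Since $J$ involves at most $\ell$ objectives, (8) gives
$$\mathbb EG_J(\tilde P)\le\mathbb EG(\hat P_N)+O\big(\sqrt{\ln(2\ell)/N}\big).$$
Substituting in (7) gives $E_3$. □

### C. Proof of Theorem 2

For large $n$, condition (3) gives $n>Kr_0$, $n/K-1\ge\sqrt n$ and $K^4/n^3\le1/n$. So Algorithm 1 is fair by Theorem 1.

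Put $H=\Delta^2L$ and $\ell=|\mathcal A^*|$. By (3), we can choose $n_0(\Delta)$ so that $L\ge8$, $\Delta^4H\ge1$ and $N_0<\sqrt n$, and so that $\ln(2K)$, $\ln r_0$ and $\ln(N_0+1)$ are all at most $H$.

Let $M=\lfloor2\mathbb E^\pi T_i(n)\rfloor$. By Markov's inequality, $\pi$ has $T_i(n)\le M$ with probability at least $1/2$. We have $M\ge1$, since otherwise $\pi$ would ignore arm $i$ with this probability whatever its distribution.

Let $N=\lceil A\rho M\rceil$, where $A$ is a large absolute constant. It suffices to show $\mathbb ET_i(n)\le4N+1$. If $N\ge N_0$, this follows from (5). So assume $N<N_0\le21(L+\ln D)/\Delta^2$.

*Step 1: the expected score is large.* Since $\rho^2\ge1+\ln D/L$,
$$N_0\le\frac{21\rho^2L^2}H,\qquad\frac M{\sqrt N}\le\frac{\sqrt N}{A\rho}\le\frac{5L}{A\sqrt H}.\tag{9}$$
We bound the error term of Proposition 1 in three cases.

- If $\ell\le\Delta^{-2}$, then $\rho^2\ge\ell\ln D/L$. With (9), $E_3\le L/A^2+5L/A$.
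- If $\ell>\Delta^{-2}$ and $\ln D\ge L$, then $E_2\le N/(A\rho)^2\le42L/A^2$.
- If $\ell>\Delta^{-2}$ and $\ln D<L$, then $\rho^2\ge\ln(2D)/H$ and $N\le42L/\Delta^2$. Hence $E_1\le\sqrt{N\ln(2D)}/(A\rho)\le7L/A$.

For large $A$, Proposition 1 therefore gives
$$\mathbb E\,G(\hat P_{i,N},\mathcal O^*)\ge\kappa:=\frac L{32M}.$$
By (G1), $\kappa\le1$. Thus $N\ge A\rho L/32$, and (9) gives $N_0\le N^2$. We also have
$$N\kappa\ge AL/32,\qquad\kappa\sqrt N\ge A\sqrt H/160.\tag{10}$$

Put $u_0=\max\{N,r_0\}$. We claim that
$$u_0\kappa^2\ge(A/672)^2\max\{H,\ln D\}.\tag{11}$$
For $\ln D\le H$, this follows from (10). For $\ln D>H$, use $\kappa\ge A\rho L/(32N)\ge A\Delta^2/(672\sqrt{\ln(eD)})$, together with $r_0\ge\ln^3(eD)$ and $\Delta^4\ln D\ge1$.

*Step 2: a good event.* Consider the following three conditions.

1. None of the events $\mathcal E_h(N+K-1)$, $h\in\mathcal A^*$, occurs.
2. $\bar X^j_{h,u}\ge\mu_h^j-\kappa/16$ for all $h\in\mathcal A^*$, all $j$ and all $u\ge u_0$.
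3. $G(\hat P_{i,N},\mathcal O^*)\ge\kappa/2$.

The first fails with probability at most $K^2/(N+K-1)^3$, by Lemma 1. The second fails with probability at most $KDe^{-u_0\kappa^2/128}$, by the maximal form of Hoeffding's inequality. The third fails with probability at most $e^{-N\kappa^2/3}$, because one reward changes the score by at most $(\ln3)/N$. By (10) and (11), each of these probabilities is at most $1/N$ for large $A$.

*Step 3: on the good event, $T_i(n)\le N$.* Suppose arm $i$ is played with count $N$ at a time $t<n$. Let $T_{\max}$ be the largest count at that time.

If $T_{\max}>u_0$, the fairness argument of Appendix A and condition 1 give $T_h\ge T_{\max}-1\ge u_0$ for every optimal $h$. If $T_{\max}\le u_0$, then $t\le Ku_0$. In both cases, every optimal arm with $T_h\ge u_0$ is a rival of $i$ and has $t\le K(T_h+1)$. For such an arm,
$$c_{t,T_h}^2\le\frac{7\ln(K(T_h+1))}{T_h}\le\frac{7\ln(K(N+1))}N\le\frac{14H}N\le\Big(\frac\kappa{16}\Big)^2,$$
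where the last step uses (10). Condition 2 then gives $y_h^j\ge\mu_h^j-\kappa/8$ for all $j$.

*Case $T_{\max}>u_0$.* All optimal arms are of this kind. By (G2) and condition 3, $G(\hat P_{i,N},Y)\ge3\kappa/8$. By (10), $3N\kappa/8>7L+2\sqrt{NH}$. So (S3) screens out $i$, a contradiction.

*Case $T_{\max}\le u_0$.* Now $\ln t\le2H$, so $c_{t,N}\le\kappa/16$. By (G1) and condition 3, some optimal $h$ has $\mu_h^j\ge\bar X^j_{i,N}+\kappa$ for all $j$. By condition 1, $h\in\mathcal A'$.

- If $T_h\ge u_0$, then (S2) screens out $i$.
- If $T_h<u_0$ and $N\ge r_0$, then $T_h<N$, so neither step 3 nor step 4 chooses $i$.
- If $T_h<u_0$ and $N<r_0$, both arms compete in step 3. The index of $h$ is at least $\mu_h^1$, which exceeds the index of $i$.

Each possibility is a contradiction.

Therefore $\mathbb P\{T_i(n)>N\}\le3/N$. With (5), $\mathbb ET_i(n)\le N+3N_0/N+1\le4N+1$. □

### D. Proof of Theorem 3

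**Lemma 2:** Let $Z$ be Poisson with mean $\nu$. Let $\alpha\ge0$, $\delta=\nu-\alpha$ and $V=(Z-\alpha)^2-Z$. If $0<\lambda\le0.01$, $\lambda\alpha\le0.01$ and $|\beta|\le1/4$, then
$$\ln\mathbb Ee^{-\lambda V}\le-\beta\delta/4+\beta^2/\lambda+4\lambda^2\alpha^2 .$$

*Proof:* We have $\mathbb EV=\delta^2$, $\mathrm{Var}\,V=2\nu^2+4\nu\delta^2$ and $V=(Z-\alpha-\frac12)^2-\alpha-\frac14$. We may assume $\beta\delta\ge0$, since otherwise the claim follows from the case $\beta=0$.

Suppose $\lambda\delta^2\le1/4$. Then $\lambda\nu\le0.06$. Use $e^{-x}\le1-x+x^2$ for $x\ge-1$, and $\nu^2\le2\alpha^2+2\delta^2$. This gives $\ln\mathbb Ee^{-\lambda V}\le-0.47\lambda\delta^2+4\lambda^2\alpha^2$. The claim follows from $\beta\delta/4\le\lambda\delta^2/64+\beta^2/\lambda$.

Suppose $\lambda\delta^2>1/4$. The inequality $\lambda x^2\ge\beta x-\beta^2/(4\lambda)$ at $x=Z-\alpha-\frac12$, together with $\beta/2\le\beta^2/(4\lambda)+\lambda/4$, gives
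$$-\lambda V\le-\beta(Z-\alpha)+\beta^2/(2\lambda)+0.015 .$$
Moreover, $\ln\mathbb Ee^{-\beta(Z-\alpha)}\le-\beta\delta+\beta^2\nu$ and $\beta^2\nu\le0.01\beta^2/\lambda+\beta\delta/4$. Hence
$$\ln\mathbb Ee^{-\lambda V}\le-0.75\beta\delta+0.51\beta^2/\lambda+0.015 .$$
At $|\beta|=\sqrt\lambda/2$, the right side is at most $-0.045$. Averaging this bound with the bound for the given $\beta$ proves the claim. ■

*Parameters.* Let $c_0=10^{-5}$ and $\Delta^2\le c_0$. Put
$$B=\max\big\{1,\lfloor c_0\min\{K-1,\Delta^{-2}\}\rfloor\big\},\qquad d=\tfrac12\ln D .$$
Then $B\Delta^2\le c_0$ and $\rho=O(1+\sqrt{Bd/L})$. If $Bd<50L$, then $\rho=O(1)$, and the theorem follows from $R_n\ge R_n^*$ on any problem of the stated form. So assume $Bd\ge50L$, and put
$$m=\lceil200Bd\rceil,\qquad\epsilon^2=\frac d{400B(d+L)},\qquad N=\Big\lfloor\frac d{8\epsilon^2}\Big\rfloor=\lfloor50B(d+L)\rfloor .$$
Limits below are for $n\to\infty$ with $\Delta$ fixed, uniformly in $K$ and $D$. In this limit, $B$ is bounded, $\epsilon$ is bounded away from zero, and $d\to\infty$. By (3), $N<\sqrt n$ eventually.

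*Step 1: the problems.* For each block $b\le B$, let $\mathcal C_b$ be a list of $\lceil e^d\rceil$ independent uniform vectors in $\{\pm1\}^m$. Given $\theta_1,\dots,\theta_B\in\{\pm1\}^m$, let $f_v$ be $\epsilon\sum_b\theta_{b,v}$ clipped to $[-\frac12,\frac12]$.

Arm $i$ draws a *cell* $(v,\eta)$, where $v$ is uniform on $\{1,\dots,m\}$ and, given $v$, the sign $\eta\in\{\pm1\}$ has mean $f_v$. Each $\sigma\in\mathcal C_b$ defines an objective of block $b$, with reward $(1+\sigma_v\eta)/4$. Its mean is $(1+\langle\sigma,f\rangle)/4$, where $\langle\sigma,f\rangle=\frac1m\sum_v\sigma_vf_v$.

For each $b$, a deterministic arm $h_b$ returns $(1+0.8\epsilon)/4$ in block $b$ and $3/4$ in all other objectives.

If $d<L$, then $B>50$, so there is room for one more arm. In that case we add an objective in which arm $i$ returns half of an independent Bernoulli$(\frac12)$ variable. We also add a deterministic arm with value $\frac14+\Delta$ in this objective and $3/4$ elsewhere.

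Any remaining arms are copies of $h_1$. In any remaining objectives, arm $i$ returns 0 and the other arms return $3/4$.

Call $\theta$ *planted* if each $\theta_b$ is drawn uniformly from $\mathcal C_b$, and *free* if each is drawn uniformly from $\{\pm1\}^m$. The following hold with probability tending to one.

**(a)** *Distinct cells give distinct reward vectors.* The failure probability is at most $4m^22^{-e^d}$.

**(b)** *Every choice of $\sigma_b\in\mathcal C_b$ satisfies $\sum_v(\sum_b\sigma_{b,v})^2\le2Bm$.* Indeed, $\mathbb E\exp\big((\sum_b\sigma_{b,v})^2/(4B)\big)\le\sqrt2$. So one choice fails with probability at most $(2/e)^{m/2}$, and there are at most $e^{m/100}$ choices.

**(c)** *For planted $\theta$, $\langle\theta_b,f\rangle>0.9\epsilon$ for all $b$.* Chebyshev's inequality and $\epsilon^2B\le1/400$ give
$$\mathbb E[\theta_{b,v}f_v]\ge\epsilon\,\mathbb P\Big\{\Big|\epsilon\sum_{b'\ne b}\theta_{b',v}\Big|\le0.45\Big\}\ge0.98\epsilon .$$
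Now apply Hoeffding's inequality over $v$.

**(d)** *For free $\theta$, $\langle\sigma,f\rangle\le0.2\epsilon$ for all listed $\sigma$.* With probability tending to one, $\langle f,f\rangle\le2\epsilon^2B$. Given such an $f$, Hoeffding's inequality bounds the failure probability for one $\sigma$ by $e^{-2d}$.

Under (d), the other $K-1$ arms are optimal and arm $i$ has gap at least $0.15\epsilon$. If $d\ge L$, this is at least $\Delta$, since $\epsilon^2\ge\Delta^2/(800c_0)$. If $d<L$, the added arm makes the gap at least $\Delta$.

*Step 2: planted and free parameters look alike.* We compare the two mixture distributions of $N$ cells by changing one block at a time. Fix $\theta_{b'}$ for $b'\ne b$; these are independent of $\mathcal C_b$. Let $p_\sigma$ be the distribution of the $N$ cells when $\theta_b=\sigma$, and let $p_0$ correspond to $\theta_b=0$. Clipping is 1-Lipschitz, so
$$\sum_xp_\sigma(x)^2/p_0(x)\le(1+4\epsilon^2/3)^N\le e^{d/6}.$$
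By independence within the list and the Cauchy–Schwarz inequality,
$$\mathbb E\Big\|\frac1{|\mathcal C_b|}\sum_{\sigma\in\mathcal C_b}p_\sigma-\mathbb E_\sigma p_\sigma\Big\|_1\le\sum_x\sqrt{e^{-d}\,\mathbb E_\sigma p_\sigma(x)^2}\le e^{-d/3}.$$
The expected distance between the planted and free mixtures is thus at most $Be^{-d/3}\to0$.

By Markov's inequality, we can fix the lists so that (a) and (b) hold, (c) and (d) each hold with probability at least $0.99$, and the two mixtures are within $0.01$ in total variation.

*Step 3: the given policy needs many plays.* Take a planted $\theta$ satisfying (c). If $d\ge L$, arm $i$ is optimal, so $\mathbb P\{T_i(n)\le N\}\le1/n$.

If $d<L$, arm $i$ becomes optimal when the Bernoulli parameter is raised to $\frac12+3\Delta$. Over $N$ rewards, this change has divergence at most $36N\Delta^2\le0.04L$. The data processing bound (6) then gives $\mathbb P\{T_i(n)\le N\}\le1/4$.

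The probability of $T_i(n)\le N$ is therefore at most $0.26$ under the planted mixture, and at most $0.27$ under the free mixture. Hence some $\theta$ satisfying (d) has
$$\mathbb E\,T_i(n)\ge N/2.\tag{12}$$
We fix this problem, and write $P(z)\le1/m$ for the probability of cell $z$.

*Step 4: a fair policy built for this problem.* Put
$$M=\frac{10^4\sqrt{mL}}{\epsilon^2B},\qquad\lambda=10^{-4}\epsilon^2B,\qquad\alpha_z=MP(z).$$
Then $\lambda\alpha_z\le\sqrt{L/m}\le0.01$ and $\lambda^2\sum_z\alpha_z^2\le L$. Also $\epsilon^2B^2L\le m$, which gives $M\epsilon\ge10^4L$.

A *trial* plays arm $i$ a Poisson$(M)$ number of times and records the count $Z_z$ of each cell, which is possible by (a). It *accepts* if all rewards lie in the support of $P_i$ and
$$\lambda\sum_z\big[(Z_z-\alpha_z)^2-Z_z\big]\le L .$$

The policy first plays every other arm $\lceil\sqrt n\rceil$ times. If all these rewards equal their nominal values from Step 1, it runs up to $n$ independent trials. After the first acceptance, it plays $h_1$ until the end. In all other cases, it plays $i$ until the end.

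On our problem, the statistic has mean zero and variance at most $2L$. So a trial accepts with probability at least $1/2$, and Wald's identity gives
$$\mathbb E\,T_i(n)\le2M.\tag{13}$$

It remains to prove fairness. Every arm other than $i$ gets at least $\sqrt n$ plays, and so does $i$ unless a trial accepts. Consider any problem in which arm $i$, now with distribution $Q$, is optimal.

- If another arm departs from its nominal vector with probability above $\epsilon/100$, trials are started with probability at most $e^{-\epsilon\sqrt n/100}\le1/n$.
- If $Q$ has mass above $\epsilon/100$ outside the support of $P_i$, a trial accepts with probability at most $e^{-M\epsilon/100}\le n^{-100}$.

Suppose neither case applies. Then all means of $Q$ are at most $\frac12+\epsilon/100$, and the means of $h_b$ are at least their nominal values minus $\epsilon/100$. Since $h_b$ does not dominate $i$, arm $i$ must match it in an objective $\sigma_b\in\mathcal C_b$. Hence, summing over cells $z=(v,\eta)$,
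$$\sum_z\sigma_{b,v}\,\eta\,Q(z)\ge0.72\epsilon .$$
By (d), the same sum for $P$ is at most $0.2\epsilon$.

Put $\delta_z=M(Q(z)-P(z))$ and $\beta_z=10^{-2}\epsilon\sqrt{L/m}\;\eta\sum_b\sigma_{b,v}$. The preceding bounds and (b) give
$$|\beta_z|\le0.01,\qquad\sum_z\beta_z\delta_z\ge50L,\qquad\sum_z\beta_z^2/\lambda\le4L .$$
The counts are independent Poisson variables. By Lemma 2 and Markov's inequality, a trial accepts with probability at most
$$\exp(L-12.5L+4L+4L)=n^{-3.5}.$$
A union bound over the $n$ trials shows that the policy is fair.

Finally, (12) and (13) give
$$\frac{R_n}{R_n^*}\ge\frac N{4M}=\Omega\Big(\frac{Bd}{\sqrt{mL}}\Big)=\Omega\Big(\sqrt{\frac{Bd}L}\Big)=\Omega(\rho),$$
with absolute constants. □
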